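# Worst-Case Pressure Errors in Relaxed Scheduling of Water Distribution Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pump schedules for water distribution systems (WDS) are often computed after relaxing the quadratic pressure-drop law to second-order cone inequalities. Sufficient conditions for this relaxation to be exact are known. This work determines how wrong it can be when they fail. The error is measured by the ratio between the pressure span needed to execute a schedule and the span reported by the relaxation. For every topology and set of supply nodes, the worst ratio is shown to be an integer with a purely combinatorial description. With one supply, this integer equals one precisely when every cycle is a ring in the sense of Singh and Kekatos, so their sufficient condition is also necessary. For one supply and given demands, the worst ratio over all networks is found in closed form. It grows as $\frac{8}{27}\ln N$ for $N$ equal consumers, and penalizing pressure differences does not reduce it, whatever the weight. Finally, the share of demand whose pressure is overestimated by at least $\delta$ times the reported span is at most $e^{-27\delta/8}$. This bound is sharp for every $\delta>0$.

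**Index Terms**—Optimal water flow, convex relaxation, relaxation gap, Braess's paradox.

## I. Introduction

The electricity bill of a water utility depends on the pressure its pumps must supply to overcome friction. Since friction grows quadratically with flow, pump scheduling is non-convex even for fixed pump statuses. A common remedy requires the pressure drop along each pipe to be at least, rather than equal to, the frictional loss. In effect, the optimizer receives a free valve on every pipe. If it uses these valves, the actual network may need more pressure than was scheduled. An operator would like to know how much more, and for how many consumers.

Earlier work falls into three groups. The first identifies networks on which the relaxation is exact. References [3], [4] do so for known flow directions, under conditions on the topology and valves. Singh and Kekatos [1] let the directions vary and penalize the sum of absolute pressure differences. Their guarantee for meshed networks assumes that every cycle is a *ring*, in which all nodes but one have degree two and host no supply, and that the nodes of a ring share a pressure limit. Beyond rings, they assess the error numerically by passing the scheduled injections to a hydraulic solver. When injections and pump statuses are fixed and the penalty is the only objective, exactness extends to edge-disjoint cycles and can fail otherwise [2]. None of these results bounds the error of an inexact schedule.

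The second group modifies the formulation, for example through strong-duality constraints or polyhedral relaxations [5], [6].

The third group studies monotonicity and Braess's paradox. Calvert and Keady [7] showed that under a common power law, throttling pipes cannot reduce the dissipated power. This controls a demand-weighted average of pressures, whereas pressure limits apply node by node. Reference [8] characterizes networks whose pressure span cannot grow when demands decrease. In single-commodity selfish routing, deleting edges improves the latency by a factor of at most half the number of nodes [9], and at most one plus the number of deleted edges [10]. These bounds are attained on special graphs.

The contribution of this work is three-fold. First, for the model of Sections II–III, Section IV finds the exact worst-case gap of *each* topology, along with a converse to the ring condition of [1]. Second, Section V finds the exact worst-case gap for *each* demand profile under a single supply, and a sharp bound on the distribution of pressure errors. Third, it shows that the penalty of [1] leaves this worst case unchanged. To the author's knowledge, these worst cases have not been determined before. Section VI gives examples, and the longer proofs are in the appendix.

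## II. Water Network Modeling

Consider one scheduling period. The pipes form a simple connected graph $\mathcal G=(\mathcal M,\mathcal P)$, and pipe $(m,n)$ has a loss coefficient $c_{mn}>0$. Node $m$ injects water at rate $d_m$. The injections sum to zero and are not all zero. They may be positive only on a given set $\mathcal S$ of *supplies*, such as pump outlets, reservoirs, and tanks. Pumps lie outside $\mathcal G$ and enter the model through these injections. Paths never repeat a node.

Flows satisfy $d_{nm}=-d_{mn}$ and the conservation law

$$d_m=\sum_{n\text{ adjacent to }m}d_{mn},\qquad\forall m. \tag{1}$$

They are tied to the pressure heads $h_m$ by the Darcy–Weisbach law

$$h_m-h_n=c_{mn}d_{mn}|d_{mn}|. \tag{2}$$

Equations (1)–(2) determine the flows uniquely and the pressures up to a common shift. These will be called the *true* flows and pressures. The true pressures $\mathbf h$ are the minimizers of the convex function [2, Sec. IV-A]

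$$E(\mathbf h):=\frac23\sum_{(m,n)\in\mathcal P}c_{mn}^{-1/2}|h_m-h_n|^{3/2}-\sum_m d_mh_m .$$

A *relaxed point* consists of flows $\check d_{mn}$ satisfying (1) for the same injections, and pressures $\check{\mathbf h}$ such that

$$\check h_m-\check h_n\ge c_{mn}\check d_{mn}^{\,2}\quad\text{whenever }\check d_{mn}>0. \tag{3}$$

This is the mixed-integer cone model of [1] with its binary direction variables eliminated. The true solution is one relaxed point. The *span* of a relaxed point is

$$H(\check{\mathbf h}):=\max_{m:\,d_m>0}\check h_m-\min_{m:\,d_m<0}\check h_m .$$

**Table I. Nomenclature**

| Symbol | Meaning |
|---|---|
| $\mathcal S$; $r$ | set of supplies; the supply when there is only one |
| $\mathbf h$, $\check{\mathbf h}$ | true and relaxed pressures |
| $H$, $\Gamma$ | span and relaxation gap |
| $q_j$, $Q_j$ | demand of consumer $j$, and $q_1+\dots+q_j$ |
| $u_m$, $w_m$ | true and relaxed pressure loss from $r$ to $m$ |
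| $\kappa$, $\Lambda$ | worst gap for a topology and for a demand profile |

Two elementary facts will be used repeatedly.

**Lemma 1.** *(a) The flow of a relaxed point is a sum of finitely many path flows, termed routes. Each route runs from a node of positive injection to one of negative injection and follows the direction of the flow, so $\check{\mathbf h}$ strictly decreases along it. In particular, $H(\check{\mathbf h})>0$.*

*(b) The true pressures attain their maximum at a node of positive injection and their minimum at a node of negative injection.*

*Proof:* By (3), the flow has no directed cycle, so the standard path decomposition gives (a). For (b), note that $\mathbf h$ is not constant. Every pipe leaving the set of its maximizers carries water outwards, so this set has positive total injection. The argument for minimizers is symmetric. ∎

**Lemma 2.** *The following hold, also when all injections are zero.*

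*(a) True pressure differences depend continuously on the injections.*

*(b) Suppose a network is enlarged to a connected supergraph, with zero injections at the new nodes. The new coefficients can be chosen so that the true pressure differences among the old nodes change arbitrarily little.*

*Proof:* Fix one pressure at zero. Treat the injections and the weights $c_{mn}^{-1/2}\ge0$ as parameters of $E$. As long as the pipes of positive weight connect all nodes, $E$ is jointly continuous, strictly convex in $\mathbf h$, and coercive locally uniformly in the parameters. Its minimizer is therefore continuous, which proves (a).

For (b), attach the new nodes one at a time, each through a single pipe. These pipes carry no water and change nothing. Then raise the weights of the remaining new pipes from zero to a small positive value. ∎

## III. Problem Formulation

Suppose first that a single pump station feeds the network and that all nodes share a pressure limit $\underline h$. An operating point of span $H$ then requires a pressure of at least $\underline h+H$ at the station outlet. Let $f(H)\ge0$ be the least cost of providing it. The function $f$ is assumed finite, nondecreasing, and left-continuous. For fixed-speed pumps it is a step function. The three scheduling problems of [1] become

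$$f_1:=\min\ f(H(\mathbf h))\quad\text{s.to (1), (2)} \tag{P1}$$

$$f_2:=\min\ f(H(\check{\mathbf h}))\quad\text{s.to (1), (3)} \tag{P2}$$

$$\min\ f(H(\check{\mathbf h}))+\lambda g(\check{\mathbf h})\quad\text{s.to (1), (3)} \tag{P3}$$

where $\lambda>0$ and $g(\check{\mathbf h}):=\sum_{(m,n)\in\mathcal P}|\check h_m-\check h_n|$.

To compare them without fixing $f$, define the *gap* of a network with given injections as

$$\Gamma:=\sup_{\text{relaxed points}}\frac{H(\mathbf h)}{H(\check{\mathbf h})}\ \ge 1. \tag{4}$$

This definition also applies with several supplies. It then describes the test of [1], in which the injections scheduled for a period are imposed on the actual network.

## IV. Gap for a Given Topology

The gap turns out to be governed by the following structure.

**Definition 1.** A *cascade of length $k$* is a path $\mathcal L$ together with $k$ of its edges $(z_1,y_1),\dots,(z_k,y_k)$, listed in the order and direction of traversal. For each $i$, there must be a path $\mathcal F_i$ from a supply to $z_i$ that avoids

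- the nodes $y_1,\dots,y_k$; and
- all nodes following $z_i$ on $\mathcal L$.

The path $\mathcal F_i$, which may be a single node, is termed a *feeder*. The greatest length of a cascade is denoted by $\kappa(\mathcal G,\mathcal S)$.

Intuitively, the true pressure may fall across the $k$ marked edges in series. The relaxation can instead close the connections between them and supply them in parallel through the feeders. The next theorem shows that nothing worse can happen.

**Theorem 1.** *For every $\mathcal G$ and nonempty $\mathcal S$, the supremum of $\Gamma$ over all loss coefficients and injections equals $\kappa(\mathcal G,\mathcal S)$.*

The upper bound refines the alternating-path idea of [10]. The additional step is to record where relaxed routes first enter a growing set of nodes. This produces the feeders, which make the bound attainable on every graph.

For a single supply $r$, call a cycle a *ring* if all its nodes except one have degree two and differ from $r$. This is the topological condition of [1].

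**Proposition 1.** *Let $\mu:=|\mathcal P|-|\mathcal M|+1$ be the number of independent cycles.*

*(a) It holds that $1\le\kappa\le\min\{\lfloor|\mathcal M|/2\rfloor,\ \mu+|\mathcal S|\}$.*

*(b) With one supply, $\kappa=1$ if and only if every cycle is a ring.*

*(c) Computing $\kappa$ is NP-hard, even with one supply.*

Part (a) gives hydraulic counterparts of the bounds in [9], [10]. By part (b), a single cycle that is not a ring raises the worst-case gap from one to at least two. The same holds for pumping costs.

**Corollary 1.** *Let the only supply be a station with sufficiently many identical fixed-speed pumps in series. Thus $f(H)=\pi\lceil (h_0+H)/g_0\rceil$, where $\pi>0$ is the cost per running pump, $g_0>0$ is its pressure gain, and $h_0\ge0$ is the static lift. Then $f_1\le\kappa f_2$. On every graph, equality holds for some data.*

*Proof:* Since $\kappa$ is a positive integer, $f(\kappa H)\le\kappa f(H)$, and the bound follows from Theorem 1. That theorem also provides data and a relaxed point with $H(\mathbf h)>(\kappa-1)H(\check{\mathbf h})$. Choosing $h_0=0$ and $g_0=H(\check{\mathbf h})$ gives $f_2=\pi$ and $f_1=\kappa\pi$. ∎

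In this instance, (P3) also runs a single pump whenever $\pi>\lambda g(\check{\mathbf h})$. Hence, on any single-supply graph violating the ring condition and for any $\lambda$, there are data for which (P3) returns a schedule that cannot be executed.

## V. Gap for Given Demands

The construction behind Theorem 1 uses demands of very different sizes. This section fixes the demands and lets the network vary.

There is now one supply $r$. The nodes of negative injection, including any filling tanks, are the *consumers* $j=1,\dots,N$, with demands $q_j>0$. Shift the true pressures so that $h_r=\check h_r$, and define the losses

$$u_m:=h_r-h_m,\qquad w_m:=\check h_r-\check h_m .$$

By Lemma 1, $u_m\ge0$ at all nodes and $u_j,w_j>0$ at all consumers. The two spans are $\max_j u_j$ and $\max_j w_j$. All bounds in this section derive from one inequality, in which the network does not appear.

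**Lemma 3.** *Let $\psi\ge0$ be bounded and piecewise continuous on $[0,\infty)$. Set $\Phi(t):=\int_0^t\psi$ and $\Psi(t):=\int_0^t\psi^{3/2}$. Every relaxed point satisfies*

$$\sum_{j=1}^N q_j\frac{\Phi(u_j)^{3/2}}{\sqrt{w_j}}\le\sum_{j=1}^N q_j\Psi(u_j). \tag{5}$$

*Proof:* For a pipe $e=(m,n)$, write $\Delta_eu:=|u_m-u_n|$ and $\Delta_e\Phi:=|\Phi(u_m)-\Phi(u_n)|$. Define $\Delta_ew$ and $\Delta_e\Psi$ likewise. Along a route $\mathcal R$ ending at $j$, the terms $\Delta_ew$ are positive and sum to $w_j$. Hölder's inequality gives

$$\Phi(u_j)^{3/2}\le\Big(\sum_{e\in\mathcal R}\Delta_e\Phi\Big)^{3/2}\le\sqrt{w_j}\sum_{e\in\mathcal R}\frac{(\Delta_e\Phi)^{3/2}}{\sqrt{\Delta_ew}} .$$

Divide by $\sqrt{w_j}$, multiply by the amount carried by $\mathcal R$, and sum over all routes. Since $|\check d_e|\le\sqrt{\Delta_ew/c_e}$ by (3),

$$\sum_j q_j\frac{\Phi(u_j)^{3/2}}{\sqrt{w_j}}\le\sum_{e}c_e^{-1/2}(\Delta_e\Phi)^{3/2}. \tag{6}$$

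Hölder's inequality for integrals gives $(\Delta_e\Phi)^{3/2}\le\sqrt{\Delta_eu}\,\Delta_e\Psi$. By (2), the right side of (6) is thus at most $\sum_e|d_e|\Delta_e\Psi$. True flows run towards larger $u$, and $\Psi$ is nondecreasing with $\Psi(0)=0$. By (1), this last sum equals $\sum_jq_j\Psi(u_j)$. ∎

Step (6) is a Hardy inequality of the type usually derived from Picone's inequality; see [11] for graphs. Bounding the maximum of a potential through such an inequality is familiar from work on torsion functions [12]. The purpose here is to choose $\psi$ so that nothing is lost.

### A. Worst-Case Span

With $Q_0:=0$ and $Q_j:=q_1+\dots+q_j$, define

$$\Lambda(q_1,\dots,q_N):=\sum_{j=1}^N\frac{\big(Q_j^{2/3}-Q_{j-1}^{2/3}\big)^3}{q_j^2}. \tag{7}$$

**Theorem 2.** *Let $q_1\le\dots\le q_N$. The supremum of $\Gamma$ over all single-supply networks with these demands equals $\Lambda(q_1,\dots,q_N)$. Moreover,*

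$$\Lambda\le1+\frac8{27}\ln\frac{Q_N}{q_1}. \tag{8}$$

*For equal demands, the two sides of (8) differ by less than $0.02$.*

With one supply, a gap of $\Gamma$ therefore requires the total demand to exceed the smallest demand by a factor of at least $e^{27(\Gamma-1)/8}$, however large $\kappa$ may be.

### B. Distribution of Pressure Errors

The span concerns only the worst consumer, and it is most relevant when pressure limits are equal. The next result bounds the individual errors, so it applies on any terrain.

**Theorem 3.** *For every single-supply network, every relaxed point, and every $\delta>0$,*

$$\frac1{Q_N}\sum_{j:\ \check h_j-h_j\ge\delta H(\check{\mathbf h})}q_j\ \le\ e^{-27\delta/8}. \tag{9}$$

*For each $\delta$, the right side is the supremum of the left side over all networks, demands, and relaxed points.*

The proof applies Lemma 3 with an exponential weight, in the spirit of Agmon's decay estimates [13]. The theorem yields a safety margin that requires no knowledge of the pipes. Suppose a relaxed schedule meets all pressure limits, and let $\sigma\in(0,1)$. If the supply pressure is raised by $\frac8{27}H(\check{\mathbf h})\ln(1/\sigma)$, the true pressures meet their limits for at least a share $1-\sigma$ of the demand.

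### C. Effect of the Penalty

The preceding upper bounds hold for all relaxed points, including the minimizers of (P3). One might hope that a large $\lambda$ steers these minimizers away from the worst case. In general it does not.

**Theorem 4.** *For any demands $q_1\le\dots\le q_N$ and any $\epsilon>0$, there is a single-supply network with these demands such that:*

- *the true span is at least $\Lambda-\epsilon$; and*
- *for every cost $f$ and every $\lambda>0$, each minimizer of (P3) has span at most $1+\epsilon$.*

## VI. Numerical Examples

All values below follow by direct substitution.

The smallest violation of the ring condition is a triangle with one pendant pipe. Let node 1 be the supply, and let nodes 2 and 4 demand 7 and 1 units. Take $c_{12}=1$, $c_{13}=8$, $c_{32}=4$, $c_{34}=41$, and $\underline h=0$. Table II lists a relaxed point that meets the limit by closing pipe $(3,2)$, next to the true solution. The ratio of spans is $73/49$. The bounds of Theorems 1 and 2 are $\kappa=2$ and $\Lambda(1,7)=76/49$. With $g_0=49$ and $h_0=0$, the relaxation schedules one pump where two are needed.

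**Table II. A triangle with a pendant pipe**

| | $d_{12}$ | $d_{13}$ | $d_{32}$ | $d_{34}$ | $h_1$ | $h_2$ | $h_3$ | $h_4$ |
|---|---|---|---|---|---|---|---|---|
| relaxed | 7 | 1 | 0 | 1 | 49 | 0 | 41 | 0 |
| true | 6 | 2 | 1 | 1 | 49 | 13 | 17 | −24 |

More generally, take the path $z_1,y_1,\dots,z_k,y_k$, add the edges $(z_i,z_{i+1})$, and place the supply at $z_1$. This chain of triangles has $\kappa=k$ and meets both upper bounds of Proposition 1(a).

Street grids also have long cascades. Consider an $n\times n$ grid with $n$ odd, supplied at node $(1,1)$. Let $\mathcal L$ snake through the rows, and let the $y_i$ be the nodes with two even coordinates. Feeders run along the first row and then down the odd columns. Hence $\kappa\ge(n-1)^2/4$.

By contrast, Table III shows how slowly the worst case grows when demands are equal.

**Table III. Worst-case gap for $N$ equal consumers**

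| $N$ | 1 | 2 | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|---|
| $\Lambda$ | 1 | 1.20 | 1.32 | 1.47 | 1.68 | 2.36 | 3.04 |

## VII. Conclusions

The worst-case error of the conic relaxation has been determined for each topology and, with one supply, for each demand profile. Among single-supply networks, exactly those whose cycles are all rings have no gap for any data. On other networks the gap can be large, but with one supply, large errors affect only an exponentially small share of the demand.

The analysis holds the injections of each period fixed. It does not address how much of the gap can be recovered by rescheduling tanks or by shifting water among several reservoirs. Pumps located on cycles, and the exact gap when topology and demands are both prescribed, also remain open.

## Appendix

### Proof of Theorem 1

*Upper bound.* Fix a relaxed point and its routes. We first show that every nonempty proper subset $\mathcal W\subset\mathcal M$ has an edge $(z,y)$, with $z\notin\mathcal W$ and $y\in\mathcal W$, of one of two types:

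- (A) $h_z\le h_y$;
- (B) $0<h_z-h_y\le\check h_z-\check h_y$, and some route reaches $z$ without visiting $\mathcal W$ and then moves to $y$.

Suppose no edge of type (A) exists. Then all true flows $d_{zy}$ across the cut are positive, and they sum to $-\sum_{m\in\mathcal W}d_m$. The routes that start outside $\mathcal W$ and end inside it carry at least this amount. Charge each of them to the first cut edge it uses. Some edge $(z,y)$ is charged at least $d_{zy}>0$. Thus $\check d_{zy}\ge d_{zy}$, and (2)–(3) show that this edge is of type (B).

Start with $\mathcal W$ containing only a node of minimum true pressure. Repeatedly select an edge $(z,y)$ as above, add $z$ to $\mathcal W$, and call $y$ its parent. Once all nodes have been added, follow the parents from a node of maximum true pressure. This gives a path $\mathcal L$ ending at the initial node. All nodes following $z$ on $\mathcal L$ were already in $\mathcal W$ when $z$ was added.

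Let $\mathcal B$ be the set of edges of $\mathcal L$ selected with type (B). The true pressure does not drop along the other edges, so

$$H(\mathbf h)\le\sum_{(z,y)\in\mathcal B}(\check h_z-\check h_y)=\int|\mathcal B_\tau|\,d\tau, \tag{10}$$

where $\mathcal B_\tau:=\{(z,y)\in\mathcal B:\check h_y<\tau\le\check h_z\}$. Each edge of $\mathcal B$ lies on a route, so the integrand vanishes outside an interval of length $H(\check{\mathbf h})$.

For $(z,y)\in\mathcal B_\tau$, take the route provided by (B) up to $z$. It starts at a supply and avoids the nodes following $z$ on $\mathcal L$. Its relaxed pressures are at least $\check h_z\ge\tau$, so it also avoids the second endpoint of every edge in $\mathcal B_\tau$. Therefore $\mathcal L$ and $\mathcal B_\tau$ form a cascade, and $|\mathcal B_\tau|\le\kappa$. Now (10) gives $H(\mathbf h)\le\kappa H(\check{\mathbf h})$.

*Lower bound.* Take a cascade of length $k=\kappa$, with $\mathcal L$ trimmed to run from $z_1$ to $y_k$.

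We first turn the feeders into a forest, treating $i=2,\dots,k$ in order. If $\mathcal F_i$ meets an earlier feeder, let $m$ be its last node lying on one, say on $\mathcal F_j$. Replace the part of $\mathcal F_i$ up to $m$ by that of $\mathcal F_j$. The result is still a feeder. Afterwards the feeders form a forest whose trees are rooted at supplies, and $\mathcal F_i$ joins a root $r_i$ to $z_i$.

Let $\mathcal G_0$ be the single node $y_0:=z_1$. Let $\mathcal G_i$ be the union of $\mathcal F_1,\dots,\mathcal F_i$ and the part of $\mathcal L$ up to $y_i$. Fix $\eta\in(0,1)$. We inductively choose coefficients on $\mathcal G_i$ and amounts $\epsilon_j>0$, injected at $r_j$ and withdrawn at $y_j$ for $1\le j\le i$, so that the true pressures of $\mathcal G_i$ satisfy

$$h_{z_1}-h_{y_i}>i-\eta. \tag{11}$$

This is trivial for $i=0$. Stage $i\ge1$ has four steps.

1. The part of $\mathcal L$ from $y_{i-1}$ to $z_i$ meets $\mathcal G_{i-1}$ only at $y_{i-1}$. Attach it with unit coefficients. It carries no water, so $h_{z_1}-h_{z_i}>i-1-\eta$.
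2. Add the missing nodes and edges of $\mathcal F_i$. By Lemma 2(b), this strict inequality can be preserved.
3. Inject an additional $\epsilon_i$ at $r_i$ and withdraw it at $z_i$. By Lemma 2(a), the inequality persists for small $\epsilon_i$. Require also that $4\epsilon_i^2\sum_{e\in\mathcal F_i}c_e\le\eta/k$, and that $\epsilon_i\le\epsilon_{i-1}/2$ if $i>1$.
4. Node $y_i$ is not yet present. Attach it to $z_i$ with coefficient $\epsilon_i^{-2}$, and move the new withdrawal to $y_i$. The other pressures are unchanged and $h_{y_i}=h_{z_i}-1$, which gives (11).

Finally, add the rest of $\mathcal G$ using Lemma 2(b), preserving (11) for $i=k$. Lemma 1(b) yields $H(\mathbf h)>k-\eta$.

To build a relaxed point, send $\epsilon_i$ along $\mathcal F_i$ and $(z_i,y_i)$ for each $i$. The pipes used form a forest, because the $y_i$ are distinct and lie on no feeder. Assign pressure zero to the roots and to all unused nodes, and impose (3) with equality on the pipes used.

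A pipe that first appears in $\mathcal F_i$ carries at most $2\epsilon_i$. The drops on all feeder pipes therefore sum to at most $\eta$. Each pipe $(z_i,y_i)$ has drop one, so $H(\check{\mathbf h})\le1+\eta$. Hence $\Gamma>(k-\eta)/(1+\eta)$, and $\eta$ is arbitrary. ∎

### Proof of Proposition 1

(a) Any edge at a supply is a cascade of length one. The $2k$ nodes $z_i,y_i$ of a cascade are distinct, because the $z_i$ lie on feeders and the $y_i$ do not. This gives the first upper bound.

For the second, use the graphs $\mathcal G_i$ from the previous proof. Let $\nu_i$ be the number of independent cycles of $\mathcal G_i$ plus the number of its supplies. Then $\nu_1\ge1$. For $i\ge2$, if $\mathcal F_i$ misses $\mathcal G_{i-1}$, it brings a new supply. Otherwise it joins $z_i$ to $\mathcal G_{i-1}$ while avoiding $y_{i-1}$, so the new edge of $\mathcal L$ leaving $y_{i-1}$ lies on a cycle of $\mathcal G_i$. In both cases $\nu_i>\nu_{i-1}$. Thus $k\le\nu_k\le\mu+|\mathcal S|$.

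(b) Consider the following property:

(∗) Two distinct paths from $r$ end with the same directed edge.

We first show that (∗) is equivalent to $\kappa\ge2$. Given a cascade of length two, follow $\mathcal F_1$ and then $\mathcal L$ up to $y_2$. Alternatively, follow $\mathcal F_2$ and then $(z_2,y_2)$. Only the first of these paths contains $y_1$, so (∗) holds.

Conversely, let (∗) hold with last edge $(z,y)$. In $\mathcal G-y$, take a shortest path $\mathcal F$ from $r$ to $z$, and another such path $\mathcal L$, not necessarily shortest. As $\mathcal F$ has no chords, $\mathcal L$ contains a node $y_1\notin\mathcal F$. Let $z_1$ be its predecessor. Extend $\mathcal L$ by $(z,y)$. The edges $(z_1,y_1)$ and $(z,y)$ form a cascade, whose feeders are the initial part of $\mathcal L$ and the path $\mathcal F$.

Next we show that (∗) holds exactly when some cycle is not a ring. Given (∗), let the longest common final segment of the two paths begin at $x$. Node $x$ has two distinct predecessors and a successor, so its degree is at least three. Follow the first path backwards from $x$ until it meets the second again, at $x'$. The two segments from $x'$ to $x$ form a cycle. Either $x'=r$, or its predecessor on the second path lies off this cycle and $x'$ has degree at least three. The cycle is therefore not a ring.

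Conversely, let $\mathcal C$ be a cycle that is not a ring, and let $m$ be a node of $\mathcal C$ nearest to $r$. Some node $z\ne m$ of $\mathcal C$ has degree at least three, and $z\neq r$. Its two neighbors on $\mathcal C$ are reachable from $r$ in $\mathcal G-z$. Among these two and a third neighbor, let $y$ be one farthest from $r$ in $\mathcal G-z$, allowing infinite distance. Shortest paths in $\mathcal G-z$ to the other two exist and avoid $y$. Extending both through $z$ to $y$ gives (∗).

(c) Take a graph with an odd number $n$ of nodes, and add a supply $r$ adjacent to all of them. A Hamiltonian path $v_1,\dots,v_n$ of the original graph yields the cascade $(r,v_1),(v_2,v_3),\dots,(v_{n-1},v_n)$ of length $(n+1)/2$. Conversely, a cascade of this length visits every node. It has $z_1=r$ because $r\in\mathcal F_1$, so deleting $r$ leaves a Hamiltonian path. The Hamiltonian path problem remains NP-complete for odd $n$. ∎

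### Proof of Theorem 2

For demands listed in any order, set

$$a_j:=\frac{Q_j^{2/3}-Q_{j-1}^{2/3}}{q_j},\qquad\chi_j:=q_ja_j^3 .$$

Then $\sum_{j\le k}q_ja_j=Q_k^{2/3}$ and $\Lambda=\sum_j\chi_j$.

*Step 1: Upper bound.* Relabel the consumers so that $u_1\ge\dots\ge u_N>u_{N+1}:=0$. Let $\psi=Q_k^{-2/3}$ on $(u_{k+1},u_k]$ for $k=1,\dots,N$, and $\psi=0$ elsewhere. Exchanging the order of summation gives

$$\sum_jq_j\Psi(u_j)=\sum_k(u_k-u_{k+1})=u_1,\qquad\sum_jq_ja_j\Phi(u_j)=\sum_k(u_k-u_{k+1})=u_1 .$$

Hölder's inequality and Lemma 3 yield

$$u_1\le\Big(\sum_j\chi_jw_j\Big)^{1/3}\Big(\sum_jq_j\frac{\Phi(u_j)^{3/2}}{\sqrt{w_j}}\Big)^{2/3}\le\Big(\sum_j\chi_jw_j\Big)^{1/3}u_1^{2/3}.$$

Hence $H(\mathbf h)=u_1\le\sum_j\chi_jw_j\le\Lambda H(\check{\mathbf h})$, with $\Lambda$ evaluated in the present order.

*Step 2: The increasing order is worst.* Put $\ell_j:=\ln(Q_j/Q_{j-1})$ for $j\ge2$. Then

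$$\Lambda=1+\sum_{j=2}^N\zeta(\ell_j),\qquad\zeta(\ell):=\frac{(1-e^{-2\ell/3})^3}{(1-e^{-\ell})^2}=\frac{2\sinh^3(\ell/3)}{\sinh^2(\ell/2)}. \tag{12}$$

Differentiation gives $\zeta'(\ell)=2s^2/(1+s)^3$, where $s:=e^{-\ell/3}+e^{-2\ell/3}\in(0,2)$. This expression increases with $s$ on $(0,2)$. So $\zeta$ is increasing and concave, with $\zeta(0^+)=0$ and $\zeta'(0^+)=8/27$.

Suppose $q_j>q_{j+1}$, and swap these two demands. If $j=1$, only $\ell_2$ changes, and it increases. If $j\ge2$, only $\ell_j$ and $\ell_{j+1}$ change, and their sum is preserved. The new value of $\ell_j$ is $\ln(1+q_{j+1}/Q_{j-1})$, which lies between the two old values. By concavity, $\Lambda$ does not decrease. Thus the increasing order maximizes $\Lambda$.

Inequality (8) follows from $\zeta(\ell)\le8\ell/27$. The bounds $x\le\sinh x\le xe^{x^2/6}$ also give $\zeta(\ell)\ge\frac8{27}\ell-\frac2{81}\ell^3$. For equal demands, $\sum_j\ell_j^3\le(\ln2)^3+\sum_{i\ge2}i^{-3}<0.54$. The two sides of (8) then differ by less than $0.02$.

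*Step 3: Extremal network.* This step works for any order of the demands. Since $t^{2/3}$ is strictly concave, $a_1>\dots>a_N>a_{N+1}:=0$. Define

$$b_k:=a_k^2-a_{k+1}^2>0,\qquad U_k:=\sum_{i=k}^Nb_iQ_i^{2/3},\qquad U_{N+1}:=0 .$$

Summation by parts gives $U_1=\sum_kq_ka_k^3=\Lambda$.

Fix $\eta>0$. Create nodes $v_{jk}$ for $1\le j\le k\le N$, and write $v_{j,N+1}:=r$. Consumer $j$ is placed at $v_{jj}$. There are $N^2$ pipes, of two kinds.

- For $j\le k$, a *main* runs from $v_{j,k+1}$ to $v_{jk}$. Its coefficient is $b_k/(q_ja_j)^2$, multiplied by $1+\eta$ if $j=k$.
- For $j<k$, a *cross pipe* runs from $v_{jk}$ to $v_{kk}$. Its coefficient is $\eta b_kQ_k^{2/3}/t_{jk}^2$, where $t_{jk}:=q_ja_j(Q_k^{1/3}-Q_{k-1}^{1/3})$.

Let the main into $v_{jk}$ carry $q_ja_jQ_k^{1/3}$, and let the cross pipe out of $v_{jk}$ carry $t_{jk}$. Water is conserved at $v_{jk}$ for $j<k$. Consumer $k$ receives

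$$q_ka_kQ_k^{1/3}+Q_{k-1}^{2/3}\big(Q_k^{1/3}-Q_{k-1}^{1/3}\big)=Q_k-Q_{k-1}=q_k .$$

Equation (2) holds with loss $U_k$ at $v_{jk}$ for $j<k$, and loss $U_k+\eta b_kQ_k^{2/3}$ at $v_{kk}$. This is therefore the true solution, and $u_1\ge\Lambda$.

For the relaxed point, send $q_j$ along the mains $r,v_{jN},\dots,v_{jj}$, and nothing through the cross pipes. Assign the drop $(1+\eta)b_k/a_j^2$ to the main into $v_{jk}$. Then (3) holds. Since $\sum_{k\ge j}b_k=a_j^2$, every consumer has $w_j=1+\eta$. Hence $\Gamma\ge\Lambda/(1+\eta)$, and $\eta$ is arbitrary. ∎

### Proof of Theorem 3

Scale all coefficients and pressures so that $H(\check{\mathbf h})=1$. Then $0<w_j\le1$ and $\check h_j-h_j=u_j-w_j$. Choose

$$\psi(t):=\exp\!\Big(\tfrac94\min\big\{\max\{t-\tfrac49,0\},\,\delta\big\}\Big).$$

Integration gives $\Phi(t)=\psi(t)\theta(t)$, where

$$\theta(t):=\begin{cases}t,&t\le\frac49\\[2pt] \frac49,&\frac49\le t\le\frac49+\delta\\[2pt] t-\delta,&t\ge\frac49+\delta.\end{cases}$$

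Let $F(w,u):=\Psi(u)-\Phi(u)^{3/2}/\sqrt w$. Lemma 3 states that $\sum_jq_jF(w_j,u_j)\ge0$.

The derivative of $F(1,u)$ is $\psi(u)^{3/2}\big(1-\frac32\sqrt{\theta(u)}\big)$. It is positive, zero, and negative inside the three respective intervals. Consequently, for all $w\le1$ and $u\ge0$,

$$F(w,u)\le F(1,u)\le F\big(1,\tfrac49\big)=\tfrac4{27}. \tag{13}$$

Integrating the same derivative gives

$$F(1,1+\delta)=\tfrac4{27}+e^{27\delta/8}\int_{4/9}^1\big(1-\tfrac32\sqrt t\big)\,dt=\tfrac4{27}\big(1-e^{27\delta/8}\big).$$

Next fix $x\ge\delta$. With $\alpha:=\sqrt{\psi(w+x)}$ and $\beta:=\sqrt{\Phi(w+x)/w}$,

$$\frac{d}{dw}F(w,w+x)=\alpha^3-\tfrac32\alpha^2\beta+\tfrac12\beta^3=\tfrac12(\alpha-\beta)^2(2\alpha+\beta)\ge0 .$$

Every consumer with $x:=u_j-w_j\ge\delta$ therefore satisfies

$$F(w_j,u_j)\le F(1,1+x)\le F(1,1+\delta)=\tfrac4{27}\big(1-e^{27\delta/8}\big). \tag{14}$$

Let $D$ be the total demand of these consumers. Applying (14) to them and (13) to the others gives $0\le\frac4{27}(Q_N-e^{27\delta/8}D)$, which is (9).

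For sharpness, take $0<\sigma<e^{-27\delta/8}$. Choose demands with $Q_j=\sigma^{(N-j)/(N-1)}$ for $j=1,\dots,N$, so that consumer 1 has share $\sigma$. The extremal network of Theorem 2, built for this order, has $w_1=H(\check{\mathbf h})=1+\eta$. By (12),

$$u_1\ge1+(N-1)\,\zeta\Big(\frac{\ln(1/\sigma)}{N-1}\Big)\ \xrightarrow[N\to\infty]{}\ 1+\frac8{27}\ln\frac1\sigma>1+\delta .$$

For large $N$ and small $\eta$, consumer 1 is thus counted in (9). ∎

### Proof of Theorem 4

Start from the extremal network of Theorem 2. For each $j$, add $\lceil\chi_j/\eta\rceil$ two-pipe paths from $r$ to consumer $j$, each through its own new node. By Lemma 2(b), their coefficients can be chosen so that each true loss $u_j$ changes by at most $\eta$. Hence $u_j=U_j+O(\eta)$ as $\eta\to0$, where all implied constants depend only on the demands. In particular, the true span is at least $\Lambda-\eta$.

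Extend the relaxed point of that construction by assigning zero flow to the new pipes and zero loss to the new nodes. Call its pressures $\check{\mathbf h}^0$. All its losses lie in $[0,1+\eta]$, so

$$H(\check{\mathbf h}^0)=1+\eta,\qquad g(\check{\mathbf h}^0)\le(1+\eta)\big(N^2+N+\Lambda/\eta\big).$$

Consider any relaxed point with $g(\check{\mathbf h})\le g(\check{\mathbf h}^0)$. Each added path to consumer $j$ contributes at least $w_j$ to its penalty. Therefore

$$\sum_j\chi_jw_j\le\eta\,g(\check{\mathbf h})\le\Lambda+O(\eta). \tag{15}$$

Apply Lemma 3 with $\psi=Q_k^{-2/3}$ on $(U_{k+1},U_k]$ and $\psi=0$ elsewhere. This function does not depend on $\eta$. It satisfies $\Phi(U_j)=a_j^2>0$ and $\sum_jq_j\Psi(U_j)=U_1=\Lambda$. As $\Phi$ and $\Psi$ are Lipschitz, (5) gives

$$\sum_j\chi_jw_j^{-1/2}\le\Lambda+O(\eta). \tag{16}$$

Add twice (16) to (15), and recall that $\sum_j\chi_j=\Lambda$. This yields

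$$\sum_j\chi_j\big(w_j+2w_j^{-1/2}-3\big)\le O(\eta).$$

The function $w+2w^{-1/2}-3$ is nonnegative, vanishes only at $w=1$, and increases for $w>1$. So if $\eta\le\epsilon$ is small enough, every relaxed point with $g(\check{\mathbf h})\le g(\check{\mathbf h}^0)$ has $\max_jw_j\le1+\epsilon$.

A relaxed point of span greater than $1+\epsilon$ thus has a strictly larger penalty than $\check{\mathbf h}^0$. Its pumping cost is no smaller, because $f$ is nondecreasing. It cannot minimize (P3) for any $\lambda>0$. ∎
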